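# Exact Poly-Time Extraction of Deep ReLU Networks from Label Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extraction of a neural network from an oracle that returns only the predicted class. We give an algorithm that exactly recovers all the weights of a smoothed ReLU network of any fixed depth. The target is an arbitrary network with proportional widths and bounded layer norms, plus Gaussian noise whose relative size is an arbitrarily small constant. The running time is polynomial in the size of the network and in $1/\rho$, where $\rho$ is the probability of the rarest state of a unit on a Gaussian input. A polynomial dependence on $1/\rho$ is necessary even when real outputs are revealed. A second algorithm recovers every leaky ReLU network in general position with decreasing widths, in time that is polynomial in the depth as well.

Previously, exact polynomial-time extraction of ReLU networks was proved only up to depth three, and only from real-valued outputs. The known polynomial-time attacks from labels rely on heuristic assumptions.

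## 1 Introduction

A deployed classifier usually hides its weights and answers each query with a class. Model extraction asks whether these answers give the weights away. The question goes back to Baum (1991) and was revived by the attacks of Tramèr et al. (2016).

Rigorous algorithms for ReLU networks assume a stronger oracle, which returns the real output. Milli et al. (2019) recover depth-two networks with independent rows, and Chen et al. (2021) approximate any depth-two network under the Gaussian distribution. Daniely and Granot (2023) exactly recover depth-three networks in general position, provided that the first layer is no wider than the input and the top layers have non-zero partial derivatives. They ask for similar theorems at greater depth. Some assumption is needed: Chen et al. (2022) show that worst-case networks of constant depth are cryptographically hard to learn from queries.

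Cryptanalytic attacks go further in experiments. They handle deep networks given real outputs (Rolnick and Kording, 2020; Carlini et al., 2020; Canales-Martínez et al., 2024), and given labels alone (Chen et al., 2024; Carlini et al., 2025). Recent work improves sign recovery (Ito et al., 2026) and treats parametric ReLUs (Ma et al., 2026). The polynomial running time of Carlini et al. (2025) depends on unproved assumptions: every neuron is found on the decision boundary, certain linear systems have full rank, and a statistical test reveals the signs. Ito et al. (2025) observe that neurons which rarely change state can violate the first assumption, and ask whether extraction from labels is really polynomial.

For binary classifiers, we prove the following.

1. Smoothed ReLU networks of **any fixed depth** can be **reconstructed exactly from labels**, in time polynomial in their size and in the inverse probability of the rarest state of a unit. Layers may be wider than the input.
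2. Leaky ReLU networks in general position with decreasing widths can be reconstructed exactly from labels, in time that is **polynomial in the depth** too.
3. The first result must depend on the rarest state, and the second is false for ReLU.

Both algorithms examine points of the decision boundary at which several neurons vanish together. The shape of the boundary near such a point tells which of these neurons are in the lowest layer, and determines their local equations.

## 2 Results

Let $\phi(t)=\max(t,\alpha t)$, where $\alpha=0$ for ReLU and $0<\alpha<1$ for leaky ReLU. A network with $L$ hidden layers and widths $d=d_0,d_1,\dots,d_L,d_{L+1}=1$ is given by

$$h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\phi(z^l),\qquad f=z^{L+1}.\tag{1}$$

A *neuron* is a hidden node, and a *unit* is a neuron or the output node $o$. We write $z_j$ for the pre-activation of unit $j$. A *label query* at a rational point $x$ returns whether $f(x)>0$. Time is counted in bit operations and includes the queries.

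An algorithm *reconstructs* the network if it outputs all the weights and biases, up to permutations within layers and positive rescalings of units. In particular, it finds the widths, and its output computes a positive multiple of $f$ on all of $\mathbb R^d$.

### 2.1 ReLU Networks

Fix constants $L,K$ and $\sigma>0$. A *base network* is any ReLU network with widths $n\le d_0,\dots,d_L\le Kn$, weight matrices of spectral norm at most $K$, and bias vectors of norm at most $K\sqrt n$. Its *smoothed version* is obtained by adding independent $\mathcal N(0,\sigma^2/n)$ noise to every parameter and rounding to a multiple of $2^{-B}$, where $B\ge n^3$. The noise moves each matrix by $O(\sigma\sqrt K)$ in spectral norm, and $\sigma$ may be as small as we like.

A network is *$\rho$-switching* if, for $x\sim\mathcal N(0,I)$, every unit is positive with probability at least $\rho$ and negative with probability at least $\rho$.

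**Theorem 1.** *For all $L,K,\sigma$ there are a constant $C$ and a randomized algorithm such that, for every base network, the following holds with probability $1-o(1)$ over the noise. If the smoothed network is $\rho$-switching with $\rho\ge2^{-n^{1/4}}$, then the algorithm, given $n,B,\rho$ and label queries, reconstructs it with probability $1-o(1)$ in time $\mathrm{poly}(n,B)\,\rho^{-C}$.*

The $o(1)$ terms are uniform over base networks. For many base networks the switching assumption holds automatically.

**Corollary 2.** *Suppose also that the incoming weights and bias of each unit in the base network have $\ell_1$ norm at most $K$. Then the smoothed network can be reconstructed from labels in time $\mathrm{poly}(n,B)$, with probability $1-o(1)$. In particular, this holds for Gaussian random networks of any fixed depth, for which the base is zero.*

### 2.2 Leaky ReLU Networks

A network is *$B$-bit* if its parameters and $\alpha$ are ratios of $B$-bit integers. The next result needs only a general position assumption, called *regularity* and defined in Section 3.2. It excludes a set of measure zero. It holds with high probability after adding to each parameter a uniform number in $[-2^{-d},2^{-d}]$ with polynomially many bits.

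**Theorem 3.** *Let $0<\alpha<1$ and $d\ge d_1>\dots>d_L\ge4$. There is a deterministic algorithm that reconstructs every regular $B$-bit network of this form from labels in time $\mathrm{poly}(d,B)$. It is given $\alpha,L,B$ and two $B$-bit points with $f(x^+)>0>f(x^-)$. The polynomial does not depend on $L$.*

### 2.3 Necessity of the Assumptions

**Theorem 4.**

*(a) There are $L,K,\sigma$ and $c>0$ such that, whenever $2^{-n^{1/5}}\le\rho\le n^{-1/c}$, some base network has the following properties. Its smoothed version is $\rho$-switching with probability $1-o(1)$. Every algorithm that makes $\rho^{-c}$ queries reconstructs it with probability $o(1)$, even if the queries return $f(x)$.*

*(b) Theorem 3 is false for $\alpha=0$. With two hidden layers and $B=\mathrm{poly}(d)$, reconstruction can require $2^{\Omega(d)}$ label queries, even for randomized algorithms.*

### 2.4 Novelty of the Reconstructions

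We build on three earlier ideas. The zero set of a neuron bends where it meets lower neurons (Rolnick and Kording, 2020; Carlini et al., 2020). The decision boundary bends where it meets a neuron, at the *dual points* of Carlini et al. (2025). Finally, flipping a neuron changes its output by a linear term, which Daniely and Granot (2023) use to avoid searching for signs.

A single dual point determines neither the neuron's local equation nor its layer. We obtain the equation from points of higher codimension. We determine the layer with one number, which repeats at distant points only for a neuron in the next unknown layer. Signs are postponed until all layers are known, and are then found by lattice reduction, in the manner of Lagarias and Odlyzko (1985).

To show that the required points can be sampled, we prove two-sided bounds on the joint distribution of a few units in a smoothed network. The proof uses input directions built from the noise alone. They play the role that gradients play in the study of adversarial examples for random networks (Bartlett et al., 2021).

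## 3 Proofs

### 3.1 Notations and Terminology

The input coordinates form layer $0$, and $N$ is the total number of units and input coordinates. We say that $i$ is *below* $j$ if it is in a lower layer. The weight from $i$ to $j$ is $w_{ji}$.

A *pattern* $s$ assigns a sign to each neuron. Replacing $\phi$ by slope $1$ at positive signs and slope $\alpha$ at negative signs turns $z_j$ into an affine function $A_j^s$. The pattern is *compatible* with $x$ if $s_jz_j(x)\ge0$ for all neurons $j$. By induction on layers, this is equivalent to $s_jA_j^s(x)\ge0$ for all neurons, and it implies $z_j(x)=A_j^s(x)$ for all units.

A neuron is *on* in $s$ if its slope is non-zero. A pattern is *live* if each hidden layer has an on neuron, and *rich* if each has two.

Let $g^s_{ji}$ be the derivative of $A^s_j$ with respect to the output of $i$. It is a sum over paths from $i$ to $j$, and we set it to zero unless $i$ is below $j$. If $t$ differs from $s$ only at neuron $i$, then

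$$A_j^t-A_j^s=\pm(1-\alpha)\,g^s_{ji}\,A^s_i,\tag{2}$$

with the same sign for all $j$.

The *boundary* is $Z=\{f=0\}$. For $p\in Z$, let $J(p)$ be the set of neurons that vanish at $p$. The boundary is the union of the convex polyhedra

$$F_s=\{x: A^s_o(x)=0,\ s_jA_j^s(x)\ge0\text{ for all neurons }j\}.$$

We call the non-empty ones *facets*. When discussing smoothed networks, $c$ and $C$ denote positive constants that depend only on $L,K,\sigma$, and $n$ is large.

### 3.2 General Position Assumption

**Definition 5.** A network is *regular* if it satisfies the following conditions, and so does each network obtained from it by deleting bottom layers.

- **R1.** If $s$ is compatible with $x$, the gradients $\nabla A_j^s$ of the units that vanish at $x$ are linearly independent.
- **R2.** If $s$ is live and $i$ is below $j$, then $g^s_{ji}\ne0$.
- **R3.** Distinct live patterns give non-proportional functions $A_o^s$.
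- **R4.** If $s$ is rich and $k\ne k'$ are neurons below a neuron $j$, then $g^s_{jk}g^s_{ok'}\ne g^s_{jk'}g^s_{ok}$.
- **R5.** Let $i\neq i'$ be in layer $l$. For a unit $j$ above them, let $\mathrm{supp}(j,s)$ be $\{j\}$ if $j$ is in layer $l+1$, and the set of on neurons of layer $l+1$ otherwise. If $s,t$ are live and $g^s_{ji'}g^t_{j'i}=g^s_{ji}g^t_{j'i'}$, then $\mathrm{supp}(j,s)=\mathrm{supp}(j',t)$.
- **R6.** For $j$ in layer $l+1$ and $m$ in layer $l-1$, the numbers $w_{ji}w_{im}$, with $i$ in layer $l$, satisfy no non-trivial integer relation with coefficients bounded by $2^N$.
- **R7.** $W_1$ has full rank. For each $s$ and each set $D$ of at most $d_1$ units above layer 1, the maximal minors of $(g^s_{jm})_{j\in D,\,m\in\text{layer }1}$ are all zero or all non-zero.

**Lemma 6.** *Non-regular networks have measure zero. Moreover, there is an absolute constant $C_0$ such that, if the parameters are independent and have no atom heavier than $2^{-C_0N^2}$, the network is regular with probability at least $1-2^{-N}$.*

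The proof is in Appendix A. Since $B\ge n^3$, the lemma applies to smoothed networks. From now on we assume regularity.

### 3.3 Piecewise Linear Boundaries

By R1, each facet has dimension $d-1$ and a live pattern. By R3, distinct facets span distinct hyperplanes.

Fix $p\in Z$ and write $J=J(p)$. Let $\Lambda$ be the set of directions in which $f$ and all neurons of $J$ stay zero near $p$. For $j\in J$, let $r_j^\pm$ be a direction in which $\pm z_j$ becomes positive while $f$ and the rest of $J$ stay zero. Any pattern $s$ compatible with $p$ remains compatible along $\Lambda$ and along each $r_j^{s_j}$, so these directions are described by the functions $A^s$. Hence, by R1, $\Lambda$ is a subspace of codimension $|J|+1$, and each $r_j^\pm$ exists and is unique modulo $\Lambda$ and positive scaling. The tangent cone of $F_s$ at $p$ is

$$\Lambda+\mathrm{cone}\{r_j^{s_j}:j\in J\}.$$

The *star* of $p$ consists of $\Lambda$ and the unordered pairs $\{r_j^+,r_j^-\}$. It does not say which neuron a pair belongs to.

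#### 3.3.1 Exploring the boundary

A facet is *known* if we have its hyperplane and a point in its relative interior. Thus the star of $p$ makes every facet through $p$ known. Appendix C proves the next lemma.

**Lemma 7.** *With label queries, each of the following takes deterministic time polynomial in $N$, $B$ and the size of its input.*

1. *Given two points outside $Z$ with different labels, find a facet and a point in its relative interior, within a prescribed distance of the segment between them.*
2. *Given a point $p$ of a known facet and a direction $v$ in its hyperplane, compute the exit time $\sup\{t:p+tv\text{ is in the facet}\}$.*
3. *Given a point of a known facet, compute its star. The output has size $\mathrm{poly}(N,B)$.*

#### 3.3.2 Reading a neuron from a star

**Lemma 8.** *Let $s$ be a rich pattern compatible with $p\in Z$. Let $T\subseteq J(p)$ have at least three elements, and let $j\in T$. Let $V$ be the span of $\Lambda$, the vectors $r_i^{s_i}$ for $i\in J(p)\setminus T$, and both vectors $r_k^\pm$ for $k\in T\setminus\{j\}$. If no neuron of $T$ is below $j$, then $p+V=\{A_j^s=0\}$. Otherwise $V=\mathbb R^d$.*

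*Proof.* The space $V$ contains $\Lambda$ and $r_k^{s_k}$ for all $k\neq j$. So a linear form that vanishes on $V$ equals $\mu\nabla A_o^s+\lambda\nabla A_j^s$ for some $\mu,\lambda$.

Take $k\in T\setminus\{j\}$, and let $t$ be $s$ with $k$ flipped. On $r_k^{t_k}$, the forms $\nabla A_o^t$ and $\nabla A_j^t$ vanish, and $\nabla A_k^t=\nabla A_k^s$ does not. By (2), our form therefore vanishes on $V$ exactly when

$$\mu g^s_{ok}+\lambda g^s_{jk}=0\qquad\text{for all }k\in T\setminus\{j\}.$$

Here $g^s_{ok}\ne0$ by R2. If no $k$ is below $j$, these equations say that $\mu=0$. Otherwise take $k$ below $j$ and a third element $k'\in T$. Their two equations are independent, by R4 if $k'$ is below $j$ and by R2 if it is not. Thus $\mu=\lambda=0$. ∎

### 3.4 Reconstruction of ReLU Networks – Proof of Theorem 1

The algorithm has four steps. The first collects points of the boundary. The second and third are repeated for each layer, and recover its units up to non-zero factors. The fourth finds the signs of these factors.

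#### 3.4.1 Collecting points of the boundary

A *witness list* is a list of points $p\in Z$ with $|J(p)|=6$, together with their stars, such that:

- **W1.** Every set of six neurons equals $J(p)$ for some entry $p$.
- **W2.** For any two entries $p,p'$, each hidden layer has at least two neurons that are positive at $p$ and negative at $p'$.

By W2, every pattern compatible with an entry is rich.

> **Algorithm 1: Collecting a witness list**
>
> Set $\delta=\rho^{C_1}n^{-9}$ for a large constant $C_1$. Repeat the following $\lceil n\rho^{-C_1}\delta^{-7}\rceil$ times, abandoning any trial in which a step fails.
>
> 1. Draw $x\sim\mathcal N(0,I)$, to accuracy $\delta$.
> 2. Find $k$ such that $x\pm n\delta e_k$, moved slightly off $Z$ if needed, have different labels. Use them to find a facet $F$ and a point $p\in F$.
> 3. While $|J(p)|<6$, compute the star of $p$ and project $\pm e_1,\dots,\pm e_d$ orthogonally onto $\Lambda$. Choose the projection with the least exit time from $F$, and move $p$ to its exit point.
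> 4. If $|J(p)|=6$ and $\|p-x\|\le1/2$, record $p$ and its star.

Each move enlarges $J(p)$, so a trial makes at most six moves. The total time is $\mathrm{poly}(n,B)\rho^{-8C_1}$.

**Lemma 9.** *In the setting of Theorem 1, Algorithm 1 returns a witness list with probability $1-o(1)$.*

The proof is in Appendix B. The remaining steps are deterministic and do not use the noise.

#### 3.4.2 Identifying the units of the next layer

Suppose that for each neuron $m$ in layers $1,\dots,l$ we know a function $y_m=c_mz_m$, where $c_m\ne0$ is unknown. Call these neurons *known*. Initially $l=0$, and we put $c_m=1$ for input coordinates. Fix $i\neq i'$ in layer $l$. If $l\ge1$, use in this stage only the entries $p$ with $i,i'\in J(p)$.

Evaluating the $y_m$ at $p$ and along the rays of its star identifies the pairs that belong to known neurons. Let $T$ be the rest of $J(p)$. If $|T|\ge3$, Lemma 8 identifies the lowest neurons $j$ of $T$. For each of them it gives $A_j^s$ up to a factor, for every choice of signs of the known neurons in $J(p)$. These functions are all the affine pieces of $z_j$ near $p$.

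The factors can be made equal. By (2), two pieces that meet across a known neuron $m$ differ by a multiple of $A_m^s$, and by R1 this fixes their relative scale. We obtain the function $\gamma z_j$ on a neighborhood of $p$, for some $\gamma\ne0$, and call it a *germ*. When $l=L$, the same matching applied to the hyperplanes of the facets gives a germ of the output.

For $l\ge1$, fix the other signs and subtract the germ's piece on $\{y_i<0\}$ from its piece on $\{y_i>0\}$. The difference is $\kappa_iy_i$, where

$$\kappa_i=\gamma\, g^s_{ji}/|c_i|.$$

For $l=0$, the same formula gives the coefficient of $x_i$. Define $\kappa_{i'}$ likewise, and rescale the germ so that $\kappa_i=1$. Its *fingerprint* is

$$\kappa_{i'}=\frac{|c_i|}{|c_{i'}|}\cdot\frac{g^s_{ji'}}{g^s_{ji}}.$$

Group the germs by fingerprint, and keep the groups that involve at least two entries of the list. We claim that the kept groups correspond bijectively to the units of layer $l+1$.

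Suppose germs of $j$ and $j'$ at different entries have equal fingerprints. By R5, their supports are equal. By W2, the sets of on neurons in a hidden layer differ at the two entries, and each has at least two elements. The supports must therefore be the same singleton, so $j=j'$ is in layer $l+1$. Any further germ in the group comes from an entry different from one of these two, and so also belongs to $j$.

Conversely, let $j$ be in layer $l+1$. Then $g^s_{ji}=w_{ji}$, so all its rescaled germs have one fingerprint and are restrictions of one function,

$$y_j=(|c_i|/w_{ji})\,z_j.$$

By W1, there are such germs at two or more entries. Moreover, for each known neuron $m$, one of these entries has $m\in J(p)$. Indeed, for $1\le l<L$, complete $\{i,i',m,j\}$ to six neurons using layer $l+1$. For $l=0$ take any sets containing $j$, and for $l=L$ any sets containing $i,i',m$.

#### 3.4.3 Reconstruction of a unit

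Since $\phi(t)=(|t|+t)/2$, induction shows that

$$y_j=\text{an affine function of }x+\sum_{m\text{ known}}a_{jm}|y_m|.\tag{3}$$

Agreement with the germs in the group of $j$ is a linear system in the coefficients of (3). We show that its solution is unique.

Suppose a function of the form (3) vanishes near all entries in the group. If some $a_{jm}\ne0$, take such an $m$ in the highest possible layer, and an entry $p$ with $m\in J(p)$. By R1, arbitrarily near $p$ there is a point where $m$ is the only vanishing neuron. There $a_{jm}|y_m|$ is not differentiable, while all other terms are affine. This is a contradiction. So the function is affine and vanishes on an open set, and all its coefficients are zero.

Solving the system recovers $y_j$ on all of $\mathbb R^d$. Each $c_j$ is, up to sign, a product of at most $L+1$ reciprocals of weights, so all coefficients have size $\mathrm{poly}(N,B)$.

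#### 3.4.4 Identifying directions

It remains to find $\epsilon_j=\mathrm{sign}(c_j)$. One label query at a point where $y_o\neq0$ gives $\epsilon_o$. For a hidden layer $l$ and a unit $j$ in layer $l+1$, we have

$$y_j=c_jb_j+\sum_{i\in\text{layer }l}a_{ji}\big(|y_i|+\epsilon_iy_i\big),\qquad a_{ji}=\frac{c_jw_{ji}}{2|c_i|}.\tag{4}$$

Fix $m$ in layer $l-1$ and compare coefficients of $|y_m|$, or of $x_m$ if $l=1$. This gives

$$a_{jm}=\sum_i\epsilon_iv_i,\qquad v_i=a_{ji}a_{im}.$$

The numbers $v_i$ are known, and equal $\epsilon_iw_{ji}w_{im}$ up to a common non-zero factor.

The lattice of integer vectors $(u,u_0)$ with $\sum_iu_iv_i=u_0a_{jm}$ contains $(\epsilon,1)$. A basis for it can be computed in polynomial time (Schrijver, 1986). In a lattice of rank $r$, the algorithm of Lenstra et al. (1982) finds in polynomial time a non-zero vector at most $2^{(r-1)/2}$ times as long as the shortest one. Here it returns a vector of length at most $2^{d_l}$. That vector satisfies $\sum_i(u_i-u_0\epsilon_i)v_i=0$, so R6 gives $u=u_0\epsilon$. Hence $\epsilon=u/u_0$.

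The functions $\epsilon_jy_j=|c_j|z_j$ are now the pre-activations of a positively rescaled copy of the target. Its first layer is given by (3) and its other layers by (4). This proves Theorem 1. ∎

### 3.5 Reconstruction of Leaky ReLU Networks – Proof of Theorem 3

All patterns are rich when $\alpha>0$. We recover the first layer and then remove it.

#### 3.5.1 Finding a vertex

All gradients lie in the row space of $W_1$, so R1 gives $|J(p)|\le d_1-1$. Call $p\in Z$ a *vertex* if equality holds, that is, if $\Lambda=\ker W_1$.

Use $x^\pm$ to find a point of a facet. Test the basis vectors of $\Lambda$ and their negatives, and move to an exit point if there is one. Each move enlarges $J(p)$ and adds $\mathrm{poly}(N,B)$ bits to $p$, written over a common denominator. A facet lies in one closed orthant of $z^1$, so any line in it is parallel to $\ker W_1$. The process therefore stops at a vertex.

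We always project vertices onto $(\ker W_1)^\perp$. They are then unique solutions of linear systems of size $\mathrm{poly}(N,B)$, so bit sizes do not grow in what follows.

At a vertex write $J(p)=I\cup D$, where $I$ is the part in layer 1. The gradients of $D\cup\{o\}$ are independent and lie in the span of the $d_2$ gradients of layer 2. Hence $|D|\le d_2-1$ and $I\neq\emptyset$. Lemma 8 with $T=J(p)$ identifies $I$, and gives a multiple $y_m=c_mz_m$ for each $m\in I$.

#### 3.5.2 Visiting all first layer neurons

> **Algorithm 2: One round from a vertex $p$**
>
> 1. Choose $i\in I$. Do step 2 for each of the two rays of $i$.
> 2. Follow the ray to its exit from a facet that contains it, and stop if there is no exit. The exit is a vertex whose vanishing neurons are $J(p)\setminus\{i\}$ and one neuron $m$, along one of whose rays we arrived. If $m$ is in layer 1, record $y_m$ and repeat this step with its other ray. Otherwise, abandon the round and start a new one from this vertex.

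Each new round has a larger $D$, so there are at most $d_2$ rounds.

To analyze a round, use the coordinates $h=h^1(x)$. This map is a homeomorphism from $(\ker W_1)^\perp$ onto $\mathbb R^{d_1}$. During the round, the neurons of $D$ stay zero and the other deeper neurons keep their signs. So the deeper units are fixed affine functions of $h$, with coefficients $g^s_{jm}$.

The walk stays in the affine space $\ell$ on which $h_m=0$ for $m\in I\setminus\{i\}$ and the functions of $D\cup\{o\}$ vanish. The latter are $|D|+1$ equations in the remaining $|D|+2$ coordinates. By R1 and R7, all maximal minors of this system are non-zero. Thus $\ell$ is a line, and none of the remaining coordinates is constant on it.

At the vertex of $m$ the coordinate $h_m$ changes sign, so the walk never turns back along $\ell$. A round therefore visits at most $d_1+1$ vertices. The last round covers all of $\ell$, and so meets every first layer neuron.

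#### 3.5.3 Identifying directions and removing the layer

For each first layer neuron $m$, take two facets at a visited vertex whose patterns differ only at $m$. Expand their normals in the independent vectors $\nabla y_k$. Up to a common factor, the coefficient of $\nabla y_k$ is $g^s_{ok}/c_k\ne0$ times the slope of $k$. Fix $k\ne m$. The ratio of the coefficients of $m$ and $k$ is larger in absolute value, by a factor $1/\alpha$, on the side where $z_m>0$. This gives the sign of $c_m$.

Normalize $y_m$ so that $c_m>0$ and its largest weight has absolute value one. The map $x\mapsto\phi(y(x))$ is onto $\mathbb R^{d_1}$, and a preimage is found by inverting $\phi$ and solving a linear system. We can therefore query the labels of the remaining network, with its inputs permuted and positively rescaled. That network is regular, and the images of $x^\pm$ serve as starting points.

Repeat until only a halfspace remains, which Lemma 7 recovers. Each scaling factor is a product of at most $L$ reciprocals of absolute values of weights, so every intermediate network is $O(LB)$-bit. Since $L\le d$, the total time is $\mathrm{poly}(d,B)$. ∎

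## 4 Discussion and Social Impact

For the networks studied here, returning only a class does not protect the weights. In the smoothed model at fixed depth, rarely switching units are the only obstacle to efficient extraction, and they remain an obstacle when real outputs are revealed. In this model, the results answer the question of Ito et al. (2025).

The algorithms are not practical attacks. Their exponents are large, and they need exact evaluation on inputs with polynomially many bits. Theorem 1 uses more noise than the theorems of Daniely and Granot (2023), and its constant $C$ depends on the depth. We leave open machine precision, more than two classes, and ReLU networks of growing depth.

## A Regular Networks

*Proof of Lemma 6.* We give $2^{O(N^2)}$ non-zero polynomials in the parameters, of degree $O(N^2)$, whose non-vanishing implies regularity. This suffices. A non-zero polynomial vanishes on a null set. By the Schwartz–Zippel argument, it vanishes at independent random variables with probability at most its degree times the largest atom.

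**R1.** Fix $s$ and a set $J$ of units, and let $r$ be the largest rank that their gradient matrix attains. If $r=|J|$, take a non-zero minor of order $r$. Otherwise, note that the constant terms $(A_j^s(0))_{j\in J}$ depend unitriangularly on $(b_j)_{j\in J}$, while the gradients do not depend on biases. So the matrix augmented by these terms has a non-zero minor of order $r+1$. Where that minor does not vanish, the functions $A_j^s$, $j\in J$, have no common zero.

**R2.** The polynomial $g^s_{ji}$ is positive when all weights are positive.

**R3.** Suppose all $2\times2$ minors of the coefficient vectors of $A_o^s$ and $A_o^t$ vanish identically. Comparing coefficients of the output bias shows that the gradients are equal as polynomials, and hence so are the constant terms. Each path from a bias to the output contributes its own monomial, whose coefficient is the product of the slopes on the path. Descending from the top layer, and continuing paths through on neurons, gives $s=t$.

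**R4.** By richness there are disjoint paths from $k$ to $j$ and from $k'$ to $o$ whose interior neurons are on. Set their weights to one and all other weights to zero. Then $g^s_{jk}g^s_{ok'}\ne0$ and $g^s_{jk'}=0$.

**R5.** Write $g^s_{ji}=\sum_ka_kw_{ki}$ and $g^t_{j'i}=\sum_ka'_kw_{ki}$, with $k$ in layer $l+1$. The same $a,a'$ serve for $i'$. They are vectors of polynomials in higher weights, with supports $\mathrm{supp}(j,s)$ and $\mathrm{supp}(j',t)$. In the difference of the two products in R5, the monomial $w_{ki}w_{k'i'}$ has coefficient $\pm(a_ka'_{k'}-a_{k'}a'_k)$. If the supports differ, one of these coefficients is non-zero.

**R6.** Each relation is a non-trivial combination of distinct monomials.

**R7.** Take a maximal minor of $W_1$. The maximal minors of $(g^s_{jm})$ are obtained from each other, up to sign, by permuting the columns of $W_2$. So either all are zero polynomials or none is, and in the second case we take them all. ∎

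## B Proofs of Lemmas

We use the following standard facts (Vershynin, 2018).

- A matrix with $O(n)$ rows and columns and independent $\mathcal N(0,1/n)$ entries has norm $O(1)$, except with probability $e^{-n}$.
- A $1$-Lipschitz function of a standard Gaussian deviates from its median by $\tau$ with probability at most $2e^{-c\tau^2}$. The same holds for its mean.
- If $g\sim\mathcal N(0,I/n)$ has dimension $O(n)$ and $\|Q\|=O(1)$, then $|g^\top Qg-\mathrm{tr}\,Q/n|\le n^{-1/4}$ except with probability $e^{-c\sqrt n}$ (Hanson–Wright).

Let $\sigma G_l$ be the noise added to the weights of layer $l$. For a unit $j$ in layer $l$, let $u_j\in\mathbb R^d$ be row $j$ of $G_l\cdots G_1$. Call $x$ *good* if no unit vanishes at $x$ and, for all units $j$,

$$\langle\nabla z_j(x),u_j\rangle\ge c,\qquad|\langle\nabla z_j(x),u_k\rangle|\le 2n^{-1/4}\quad\text{for every unit }k\ne j\text{ not below }j.\tag{5}$$

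Put $\nu=\exp(-n^{1/3})$.

**Lemma 10.** *With probability $1-o(1)$ over the noise, the network is regular and $O(B)$-bit, each $z^l$ is $C$-Lipschitz, each $\|u_j\|\le C$, and the following holds. For independent standard Gaussians $x,x'$, with probability at least $1-\nu$, the point $x$ is good and each hidden layer has at least $cn$ neurons with $z_i(x)>1$ and $z_i(x')<-1$.*

*Proof.* We show that the assertions about norms and about $x,x'$ fail with probability at most $e^{-c\sqrt n}$ jointly over the noise, $x$ and $x'$. Markov's inequality and Lemma 6 then finish the proof. First ignore rounding. All weight and noise matrices have norm at most $C$, so $\|z^l(x)\|,\|z^l(x')\|\le C\sqrt n$.

Suppose the Gram matrix of $h^{l-1}(x)$ and $h^{l-1}(x')$ lies between $cnI$ and $CnI$, as it does for $l=1$. Condition on the inputs and the lower layers. The pairs $(z_i(x),z_i(x'))$ in layer $l$ are independent Gaussians with covariance between $cI$ and $CI$. Their squared means sum to at most $Cn$, so half of the means are bounded by a constant. Each such pair lies in $(2,\infty)\times(-\infty,-2)$ with probability at least $c$, and likewise in the opposite quadrant. By Chernoff's bound, $cn$ pairs lie in each. These coordinates give the lower bound on the next Gram matrix, which completes the induction.

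We turn to (5). If $k\ne j$ is not below $j$, then $\nabla z_j(x)$ does not depend on the noise row $g_k$ of unit $k$. Given all the other randomness, $\langle\nabla z_j(x),u_k\rangle$ is a centered Gaussian of variance at most $C/n$. So its absolute value is at most $n^{-1/4}$, with the required probability.

For the diagonal bound, use induction on the layer $l$ of $j$. Let $P$ be the Jacobian of $h^{l-1}$ at $x$, let $U=G_{l-1}\cdots G_1$, and let $m_j$ be the base weight vector of $j$. The row $g_j$ is independent of $P$ and $U$, so

$$\langle\nabla z_j(x),u_j\rangle=(m_j+\sigma g_j)^\top PU^\top g_j=\frac\sigma n\,\mathrm{tr}(PU^\top)+O(n^{-1/4}).$$

For $l=1$ the trace is $d$. For $l>1$ it is the sum of $\langle\nabla z_i(x),u_i\rangle$ over the positive neurons of layer $l-1$. There are at least $cn$ of these, so the trace is at least $cn$ by induction, with a smaller $c$.

Finally, the bias noise ensures that all $|z_j(x)|>2^{-n}$, except with probability $e^{-cn}$. Rounding with $B\ge n^3$ then changes no sign at $x$, and changes values and gradients by less than $2^{-n}$. The stated bounds absorb this. ∎

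**Lemma 11.** *Fix a network satisfying Lemma 10. Let $S$ be a set of at most eight units, and let $Q\subset\mathbb R^S$ be a box with sides at least $\exp(-n^{0.3})$. For $x\sim\mathcal N(0,I)$:*

1. *$\Pr[z_S(x)\in Q]\le C\,\mathrm{vol}(Q)+\exp(-cn^{2/7})$.*
2. *Suppose $Q\subseteq[-1,1]^S$ is a cube, $1\le R\le n^{2/15}$, and $\Pr[|z_j(x)|\le R]\ge0.99$ for each $j\in S$. Then $\Pr[z_S(x)\in Q]\ge e^{-CR^2}\mathrm{vol}(Q)$.*

*Proof.* Number the units of $S$ as $1,\dots,r$ by non-decreasing layer. At a good point, the matrix $M_{jk}=\langle\nabla z_j,u_k\rangle$ has bounded entries, diagonal entries at least $c$, and entries $O(n^{-1/4})$ above the diagonal. Let $E=\mathrm{diag}(\eta,\dots,\eta^r)$ for a small constant $\eta$. Conjugation by $E$ shrinks the entries below the diagonal, so

$$\langle EME^{-1}v,v\rangle\ge c\|v\|^2\qquad\text{for all }v.\tag{6}$$

Let $U$ have columns $\eta^{-k}u_k$. Since $EME^{-1}=E\,\nabla z_S\,U$ and all three factors have bounded norm, the singular values of $U$ lie in $[c,C]$. So do those of $\nabla z_S$ at every good point.

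Write $x=x_\perp+Ut$, with $x_\perp$ orthogonal to the range of $U$. Then $t$ is a Gaussian independent of $x_\perp$, with density between $ce^{-C\|t\|^2}$ and $C$. Call $x_\perp$ *typical* if, given $x_\perp$, the point $x$ fails to be good with probability at most $\sqrt\nu$. By Markov's inequality, $x_\perp$ is typical with probability at least $1-\sqrt\nu$.

Fix a typical $x_\perp$ and let $\Psi(t)=Ez_S(x_\perp+Ut)$, a $C$-Lipschitz map. In the ball $\|t\|\le n^{1/7}+1$, the points that are not good have volume at most $\sqrt\nu\exp(Cn^{2/7})\le\nu^{1/3}$. Let $\bar\Psi(t)$ be the average of $\Psi$ over the ball of radius $\xi=\nu^{1/30}$ about $t$. Then $\|\bar\Psi-\Psi\|\le C\xi$, which is negligible compared with the sides of $Q$.

The averaging ball has volume at least $c\nu^{4/15}$. So for $\|t\|\le n^{1/7}$, all but an $o(1)$ fraction of it is good. Averaging (6) and integrating along segments gives

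$$\langle\bar\Psi(t)-\bar\Psi(t'),t-t'\rangle\ge c\|t-t'\|^2\qquad\text{for }\|t\|,\|t'\|\le n^{1/7}.\tag{7}$$

For part 1, consider the set of $t$ in this ball for which $z_S\in Q$. Its image under $\bar\Psi$ has volume at most $C\,\mathrm{vol}(Q)$. By (7), $\bar\Psi$ has a Lipschitz inverse, so the set itself has volume, and hence probability, at most $C\,\mathrm{vol}(Q)$. Atypical $x_\perp$ and $\|t\|>n^{1/7}$ account for the additive term.

For part 2, a union bound shows that, with probability at least $1/2$, $x_\perp$ is typical and admits some $t_0$ with $\|t_0\|\le C$ and $\|\Psi(t_0)\|\le CR$. Let $a$ be the center of $Q$. By (7), the field $\bar\Psi(t)-Ea$ points outward on a sphere of radius $O(R)$ about $t_0$. By Brouwer's theorem it has a zero $t^*$ inside. The ball about $t^*$ whose radius is $c$ times the side of $Q$ is mapped into $Q$ by $z_S$. The density of $t$ on this ball is at least $e^{-CR^2}$. ∎

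*Proof of Lemma 9.* Assume the conclusion of Lemma 10. Each $z_j$ is $C$-Lipschitz and takes each sign with probability at least $\rho$. By Gaussian concentration, its median is $O(\sqrt{\log(1/\rho)})$ in absolute value. So part 2 of Lemma 11 applies with $R=C\sqrt{\log(1/\rho)}=O(n^{1/8})$.

Fix a set $J$ of six neurons. Let $\mathcal E_J$ be the event that $x$ is good and

$$|f(x)|\le\delta,\qquad|z_j(x)-n^2\delta|\le\delta\ \ (j\in J),\qquad|z_k(x)|>n^7\delta\ \ \text{for all other neurons }k.$$

Apply part 2 of Lemma 11 to $J\cup\{o\}$, and part 1 to each $J\cup\{o,k\}$. For large enough $C_1$,

$$\Pr[\mathcal E_J]\ge\rho^{C_1}\delta^7-Cn^8\delta^8-\exp(-cn^{2/7})\ge\tfrac12\rho^{C_1}\delta^7.$$

Here we used $\delta=\rho^{C_1}n^{-9}\ge\exp(-Cn^{1/4})$. With probability $1-O(n^6e^{-n/2})$, every $\mathcal E_J$ therefore occurs in some trial.

Consider such a trial, and let $s$ be the pattern at $x$. The network is affine within distance $cn^2\delta$ of $x$, and some partial derivative of $f$ is at least $c/\sqrt n$ in absolute value. So step 2 succeeds, and finds $F_s$ and a point within $2n\delta$ of $x$.

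Suppose that $J(p)\subsetneq J$ during step 3, and take $j\in J\setminus J(p)$. The gradient matrix of $J\cup\{o\}$ at $x$ has least singular value at least $c$. Hence the projection of $\nabla A_j^s$ onto $\Lambda$ has norm at least $c$, and one of the tested directions decreases $A_j^s$ at rate at least $c/\sqrt n$. The next move therefore has length at most

$$C\sqrt n\,|z_j(p)|\le C\sqrt n\,(n^2\delta+\|p-x\|).$$

Over six moves, $p$ stays within $Cn^5\delta$ of $x$. No neuron outside $J$ vanishes at that distance, so the trial ends with $J(p)=J$ and is recorded. This proves W1.

There are at most $\exp(Cn^{1/4})$ trials. With probability $1-o(1)$, every ordered pair of samples satisfies Lemma 10. A recorded point is within distance one of its sample, so only $O(1)$ neurons in each layer change by one or more between the two. This proves W2. ∎

## C Correctness of the Algorithms

Let $\mathcal A$ consist of all hyperplanes with integer coefficients of at most $\beta$ bits. For a suitable $\beta=\mathrm{poly}(N,B)$, it contains the zero set of each non-constant $A_j^s$. We use three facts about numbers of polynomial size (see Schrijver, 1986).

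- A rational point off a rational hyperplane is at distance at least $2^{-\mathrm{poly}}$ from it. So each "sufficiently small" quantity below can be taken to be $2^{-\mathrm{poly}}$, in terms of the data already fixed.
- For small $\varepsilon$, adding $(\varepsilon,\varepsilon^2,\dots)$ moves a point off all hyperplanes of a prescribed size. We call the resulting point *generic*.
- Continued fractions recover a rational of bounded size from a close enough approximation.

**Lemma 12.** *Let $\chi:\mathbb R^k\to\{0,1\}$ be constant on the open cells of $\mathcal A$. Suppose we can query $\chi$, and are given rational points $u,v$ near which it is constant, with $\chi(u)\ne\chi(v)$. In polynomial time we can find $H\in\mathcal A$ and $q\in H$, within a prescribed distance of $[u,v]$, such that $q$ is on no other hyperplane of $\mathcal A$ and $\chi$ changes across $H$ at $q$.*

*Proof.* Make $u$ generic. Then make $v$ generic, so that it also avoids all hyperplanes spanned by $u$ and the intersection of two members of $\mathcal A$. Each point of $[u,v]$ is now on at most one member, and the crossing times are rationals of polynomial size. Bisect over the odd multiples of $2^{-\gamma}$, with $\gamma$ so large that none of them is a crossing time. This isolates a crossing at which $\chi$ changes, and continued fractions give $q$ exactly. Near $q$, the value of $\chi$ off $H$ depends only on the side of $H$. Repeating the search on $k-1$ small translates of a short segment through $q$ gives enough points to determine $H$. ∎

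*Proof of Lemma 7.* **Finding a facet.** Apply Lemma 12 to the labels. Then $q\in Z$, and it is on only one hyperplane of $\mathcal A$. By R1, it is in the relative interior of a facet that spans $H$.

**Exit times.** We first test membership in a known facet $F$, with hyperplane $H$, normal $w$ and relative interior point $q$. A point $x$ that is generic within $H$ lies in $F$ exactly when $x\pm\varepsilon w$ have different labels. This is because no other facet spans $H$. For any rational $x\in H$, apply this test to a generic point very near $x+\varepsilon'(q-x)$. That point lies in $F$ exactly when $x$ does, since $F$ is closed and convex. A finite exit time is a rational of polynomial size, so bisection finds it, and one distant query detects an infinite one.

**Stars.** Let $p\in F=F_s$. We can test whether $v$ is in the tangent cone at $p$ by testing $p+\varepsilon v\in F$. The cone is defined by independent linear forms, and $q-p$ is in its relative interior. We find these forms one at a time.

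Take a basis of the common kernel, within the direction space of $H$, of the forms found so far. If all basis vectors and their negatives are in the cone, independence implies that no form is missing. Otherwise let $e$ be one that is not in the cone. Along the ray $q-p+te$, the known forms stay positive and the cone is eventually left. Lemma 12, applied in the direction space of $H$ with a larger $\beta$, gives a new form. Linear algebra then gives $\Lambda$ and all the rays $r_j^{s_j}$.

To find the partner of $r=r_j^{s_j}$, put $p'=p+\varepsilon\sum_{k\ne j}r_k^{s_k}$. Near $p'$ the boundary is $F_s\cup F_t$, where $t$ is $s$ with $j$ flipped. For $\varepsilon''\ll\varepsilon'\ll\varepsilon$, the points $p'+\varepsilon'(r\pm\varepsilon''w)$ have different labels. The segments joining them to $p'-\varepsilon'r$ miss $F_s$. After these three points are made generic, one segment has different labels at its ends, and part 1 finds $F_t$. The tangent cone of $F_t$ at $p$ has exactly one new ray, which is the partner of $r$.

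We store $\Lambda$ in reduced echelon form, and the rays as primitive integer vectors in $\Lambda^\perp$. These are determined by the functions $A^s_j$, and so have size $\mathrm{poly}(N,B)$. ∎

## D On the Assumptions

*Proof of Corollary 2.* Given $x$ and the lower layers, the noise in a pre-activation is Gaussian, with variance at most $C$ on the norm bounds of Lemma 10. The base contributes at most $K\max(1,\|h^{l-1}\|_\infty)$. By induction, all $|z_j(x)|\le C\sqrt{\log n}$ with probability $1-1/n$ over the noise and $x$. By Markov's inequality, part 2 of Lemma 11 applies with $R=C\sqrt{\log n}$, for all but an $o(1)$ fraction of the noise. Taking $Q=\pm[1/2,1]$ shows that the network is $n^{-C}$-switching. Now apply Theorem 1. ∎

*Proof of Theorem 4(a).* Take $L=2$, $K=100$, $\sigma=1$ and $(d_0,d_1,d_2)=(n,100n,n)$. Let $\sqrt{\log n}\le T\le n^{1/10}$. The base is zero, except that one neuron $j$ of layer 2 has all incoming weights equal to $-T/n$. All pre-activations are $O(T)$ with probability $1-1/n$. As in the previous proof, the network is $e^{-CT^2}$-switching with probability $1-o(1)$. Choose $T$ so that $e^{-CT^2}=\rho$.

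Put $\tilde x=(x,1)$. Before rounding, $h^1=\phi(G\tilde x)$ for a matrix $G$ with $\mathcal N(0,1/n)$ entries. For a unit vector $v$, the mean of $\|\phi(Gv)\|_1$ is $100\sqrt{n/2\pi}>39\sqrt n$. By symmetrization and contraction, the largest downward deviation over $v$ has expectation at most $20\sqrt{n+1}$. That deviation is $10$-Lipschitz in the standardized entries of $G$. So with probability $1-o(1)$, for all $x$,

$$\|h^1(x)\|_1\ge\sqrt n\,\|\tilde x\|,\qquad\|(h^1(x),1)\|_2\le C\|\tilde x\|.$$

Fix such a first layer. At any fixed $x$, the value $z_j(x)$ is Gaussian over the noise of $j$, with mean at most $-T\|\tilde x\|/\sqrt n$ and standard deviation at most $C\|\tilde x\|/\sqrt n$. Rounding adds at most $2^{-n}\|\tilde x\|$. Hence $z_j(x)>0$ with probability at most $e^{-c'T^2}$, for a constant $c'>0$.

Fix the algorithm's coins and all parameters except the incoming weights and bias of $j$. Run the algorithm on the network with $j$ removed. If it makes at most $e^{c'T^2/2}$ queries, then with probability $1-o(1)$ none of them activates $j$, and the true run has the same output. This output is fixed. It is correct only if the incoming weights of $j$ are proportional to one of $n$ fixed vectors, which has probability $o(1)$. ∎

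*Proof of Theorem 4(b).* Let $d=d_1=3k$, $d_2=2k+2$ and $h=\phi(x)$. Put

$$P(h)=\sum_{i\le k}\big(\phi(h_i-3)+\phi(1-h_i)\big)+\phi\Big(\sum_{i>k}h_i-1\Big),$$

and for $a\in\{\pm1\}^k$ put

$$f_a=1-4P(h)-4\phi\Big(\sum_{i\le k}a_i(h_i-2)-k+\tfrac12\Big).$$

By Lemma 6, one perturbation of the parameters, of size at most $2^{-d}$ and with $\mathrm{poly}(d)$ bits, makes all $2^k$ networks regular. Let $f_0$ be the perturbed network without its last neuron. It does not depend on $a$, and $f_a\le f_0$.

We have $\|h\|_1\le3k+1+P(h)$. So for large $k$, $f_0>0$ implies $P(h)<1/3$. If in addition $a_i(h_i-2)\le0$ for some $i$, the last neuron's input is at most $-1/6+o(1)$. Each query therefore distinguishes at most one $f_a$ from $f_0$.

The points $x^+=(2,\dots,2,0,\dots,0)$, with $k$ twos, and $x^-=0$ serve for every $a$. The classifiers are distinct, since $f_a$ alone is negative at $(2+a_1,\dots,2+a_k,0,\dots,0)$. For uniform $a$, an algorithm with $q$ queries thus succeeds with probability at most $(q+1)2^{-k}$. ∎
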